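\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NF}{\mathcal{N}}
\newcommand{\enc}{\trianglerighteq}
\newcommand{\CCX}{\text{CC($\mathcal{X}$)}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\gnd}{gnd}
\DeclareMathOperator{\view}{view}
\DeclareMathOperator{\eqs}{eq}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\dec}{dec}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\begin{document}
\title{Equality, Encompassment and Size:\\ A Decidable First-Order Theory for Non-Ground Congruence Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-ground congruence closure uses terms with variables to describe the congruence classes of all ground terms up to a size bound. A question about non-ground terms concerns all their ground instances. It cannot in general be answered by class membership, and its answer may change with the bound.

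We prove that the first-order theory of ground terms over a finite signature is decidable with equality, regular sorts, encompassment of possibly non-linear patterns, and Presburger arithmetic on term sizes. Function symbols may be commutative or have other argument symmetries. Consequently, if a finite rewrite system is ground convergent modulo such symmetries and has finite variants, then its initial algebra has a decidable first-order theory. Neither left-linearity nor free constructors are required. If moreover no rule increases size, then the bounds at which the bounded congruence closure satisfies a given first-order sentence form a computable, ultimately periodic set.
\end{abstract}

\section{Introduction}\label{sec:intro}

Congruence closure turns ground equations into a data structure in which equality is a lookup. The calculus \CCX\ of Leidinger and Weidenbach~\cite{LW} does the same for equations with variables, relative to a finite set of ground terms. In their implementation this is the set of terms no larger than a given term $\beta$. They point out that equality of \emph{non-ground} terms is a harder matter: over a finite signature, two terms may lie in no common class although all their ground instances do. The same difficulty arises whenever a non-ground clause is to be evaluated in the computed model. For one fixed $\beta$ the instances can be enumerated. Enumeration does not tell us whether the answer persists for every $\beta$, or what holds when there is no bound.

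To reason about all bounds, we need a logic with three features. It needs \emph{equality}, to describe the operations on class representatives. It needs \emph{encompassment}, the predicate ``$t$ has a subterm that is an instance of $l$'', to say which terms are representatives. And it needs \emph{size}, to express the bound. Our main result, Theorem~\ref{thm:main}, is that the full first-order theory of ground terms with these three features is decidable. The signature is finite, the patterns $l$ may be non-linear, regular sorts are allowed, and equality may be taken modulo permutations of the arguments of function symbols.

We then define closures as finite non-ground descriptions of possibly infinite algebras, and show that every first-order sentence can be evaluated in a closure (Theorem~\ref{thm:closure}). A closure can be computed for every finite rewrite system that is ground convergent modulo argument symmetries and has finite variants. So the first-order theory of its initial algebra is decidable (Theorem~\ref{thm:fvp}). If in addition no rule increases size, we can compute the set of all bounds at which the congruence specified for \CCX\ satisfies a given sentence (Theorem~\ref{thm:bounds}).

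As an example, take constants $a,b,c$ and the equations
\[ x\cdot y\approx y\cdot x,\qquad x\cdot x\approx x,\qquad x\cdot(x\cdot y)\approx y. \]
Read from left to right, the last two are convergent modulo the first. The representatives are the terms that encompass neither $x\cdot x$ nor $x\cdot(x\cdot y)$, modulo commutativity. The product of two representatives is either a representative or is evaluated by one of the classes
\[ \{x\cdot x,\ x\},\qquad \{x\cdot(x\cdot y),\ (x\cdot y)\cdot x,\ y\}. \]
This description does not depend on $\beta$. However, the representatives are not a regular set of terms and are not freely generated by constructors. Being a representative imposes disequations at every position of a term, and a size constraint asks us to satisfy them all with a prescribed number of symbols.

Our proof distinguishes two kinds of witnesses for such a constraint. A \emph{wide} witness has two disjoint tall subterms. We can move size from one to the other, and this gives enough freedom to satisfy all disequations between tall subterms at once. A \emph{thin} witness is essentially a word, and such witnesses can be counted by finite automata. This handles patterns that must be avoided. Patterns that must occur are compiled into new function symbols.

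\paragraph{Related Work:}
Mal'cev~\cite{Malcev} proved that the first-order theory of term algebras is decidable, also with argument symmetries. Comon and Delor~\cite{CD} added regular sorts, which cover encompassment of linear patterns. Zhang, Sipma and Manna~\cite{ZSM} added Presburger arithmetic on sizes. For non-linear patterns, Plaisted~\cite{Plaisted} and Kapur, Narendran and Zhang~\cite{KNZ} decided ground reducibility. Dauchet, Caron and Coquid\'e~\cite{DCC} decided the first-order theory of encompassment, which has unary predicates but no equality between quantified terms. For finite signatures, Theorem~\ref{thm:main} combines these features in one decidable theory. We know of no earlier decision procedure for equality and non-linear encompassment under arbitrary quantifiers, even without size.

The first-order theory of the initial algebra is known to be decidable for ground equations, see~\cite{JKK} for a recent account, and for shallow equations~\cite{CHJ}. The finite variant property is due to Comon-Lundh and Delaune~\cite{CLD}, see also~\cite{ESM}. Meseguer's variant satisfiability~\cite{Meseguer,GM} decides quantifier-free formulas in the initial algebras of such theories, under a compactness assumption on a constructor subtheory. It also covers associative-commutative symbols, which we do not.

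We use several known ideas. Eliminating quantifiers with selectors and counting terms of a given size follows~\cite{ZSM}. Pumping in the presence of disequations goes back to~\cite{Plaisted,DCC,CJ}. Restricting non-linear variables to terms of bounded height occurs in work on regular sets of normal forms~\cite{KT}. The fact that encompassment needs only boundedly many equality tests along a branch is the basis of reduction automata~\cite{DCC}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:theory} states the main theorem and eliminates quantifiers over terms that avoid patterns. Section~\ref{sec:blocks} reduces the general case to this one. Section~\ref{sec:cc} treats congruence closure, and Section~\ref{sec:disc} discusses the limits of the results. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A signature $\Omega$ is finite and contains a distinguished constant $a$. Its ground terms form the set $\T(\Omega)$. The subterm of $t$ at position $p$ is $t|_p$, and the length $|p|$ is its \emph{depth}. Two positions are \emph{parallel} if neither is a prefix of the other. The \emph{height} of $t$ is the largest depth of a position, and $\size(t)$ is the number of positions. A \emph{context} $C$ is a ground term with one hole, and $C^n$ is its $n$-fold composition.

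Each $k$-ary symbol $f$ comes with a group $G_f$ of permutations of $\{1,\dots,k\}$, its \emph{symmetries}. Let $\simeq$ be the congruence generated by the \emph{symmetry equations} $f(x_1,\dots,x_k)\approx f(x_{\pi(1)},\dots,x_{\pi(k)})$ for $\pi\in G_f$. Thus
\begin{equation}\label{eq:sim}
f(s_1,\dots,s_k)\simeq g(t_1,\dots,t_m)\iff f=g\ \wedge\ \bigvee_{\pi\in G_f}\ \bigwedge_i s_i\simeq t_{\pi(i)}.
\end{equation}
If all groups are trivial, $\simeq$ is syntactic equality. We call $s$ and $t$ \emph{equivalent} if $s\simeq t$, and write $[t]$ for the class of $t$. Equivalent terms have the same size and height and, up to $\simeq$, the same subterms at each depth. No term is equivalent to one of its proper subterms.

A \emph{sort} is a regular set of ground terms that is closed under $\simeq$. It is given by a tree automaton. Sorts are closed under Boolean operations. Examples are $[t]$ and the set of terms with a given root symbol. By an \emph{automaton} we mean a complete deterministic bottom-up tree automaton in which each state, identified with the set of terms reaching it, is a non-empty sort. Any finitely many sorts are unions of states of one automaton. Indeed, $\simeq$ is contained in the syntactic congruence of every sort, so the reachable part of the product of the minimal automata will do.

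A \emph{pattern} $l$ is a non-variable term with a sort attached to each variable. A ground term $t$ \emph{matches} $l$ if $t\simeq l\sigma$ for some $\sigma$ that respects these sorts. It \emph{encompasses} $l$, written $t\enc l$, if one of its subterms matches $l$.

A \emph{Presburger atom} is a linear equation, inequality or congruence with integer coefficients. Presburger arithmetic has effective quantifier elimination with these atoms, and the subsets of $\Nat$ it defines are the ultimately periodic ones.

\section{Equality, Encompassment and Size}\label{sec:theory}

\begin{definition}[Constraint Formula]
Term variables range over $\T(\Omega)$ and number variables over $\Nat$. \emph{Constraint formulas} are built by Boolean connectives and both kinds of quantifiers from the atoms
\[ s\simeq t,\qquad t\in S,\qquad t\enc l, \]
and from Presburger atoms in number variables and values $\size(t)$. Here $s,t$ are terms, $S$ is a sort and $l$ is a pattern. The variables of $l$ are local to $l$.
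\end{definition}

\begin{theorem}[Decidability]\label{thm:main}
Given a finite signature with symmetries and a constraint formula without free term variables, one can compute an equivalent Presburger formula. In particular, the truth of closed constraint formulas is decidable.
\end{theorem}

For instance, the sizes of the ground normal forms of any finite rewrite system form a computable, ultimately periodic set.

In this section variables range over the terms that avoid a local condition. We also replace size by a more general weight, as needed in Section~\ref{sec:blocks}.

\begin{definition}[Selectors]
A \emph{selector term} is $x.p$, where $x$ is a term variable and $p$ a sequence of positive integers. For a ground term $t$, the value $t.p$ is $t|_p$ if $p$ is a position of $t$, and $a$ otherwise. We identify $x$ with $x.\varepsilon$ and call $x$ \emph{bare} in a formula if it occurs only in this way. An \emph{expression} is built from selector terms by function symbols. A \emph{positive formula} is built by $\wedge$ and $\vee$ from atoms $s\simeq t$ and $t\in S$ on expressions. It is \emph{flat} if all these expressions are selector terms.
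\end{definition}

If an expression $t$ is substituted for $x$, then $t.p$ simplifies to a subexpression of $t$, a selector term, or $a$. So positive formulas are closed under such substitutions.

\begin{definition}[Weighted Domain]\label{def:domain}
Let $\rho(x)$ be a positive formula, and let $\mu$, $b_f$ and $m_{f,i}$ be positive integers with $m_{f,i}=m_{f,\pi(i)}$ for all $\pi\in G_f$. Put
\begin{align*}
\M&=\{t\in\T(\Omega)\mid \text{no subterm of $t$ satisfies }\rho\},\\
\wt(f(t_1,\dots,t_k))&=b_f+\textstyle\sum_i m_{f,i}\wt(t_i).
\end{align*}
The \emph{multiplicity} of a position is the product of the numbers $m_{f,i}$ along the path to it. These data form a \emph{weighted domain} if $\M$ contains $a$, $\M$ is closed under $\simeq$, and all positions of terms in $\M$ have multiplicity at most $\mu$.
\end{definition}

Weight is invariant under $\simeq$, and only finitely many terms have a given weight. For the rest of this section we fix a weighted domain. A \emph{basic formula} is a Boolean combination of atoms $s\simeq t$ and $t\in S$ and of Presburger atoms in number variables and values $\wt(t)$, where $s,t$ are expressions.

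\begin{lemma}[Decomposition]\label{lem:dec}
The following equivalent formulas can be computed.
\begin{enumerate}
\item For $t\in S$, a positive formula with atoms $u\in S'$, where $u$ is a selector term occurring in $t$.
\item For $s\simeq t$, a flat positive formula.
\item For $s\simeq t$ in which the variables $\bar w$ are bare, a positive formula in which they are bare and each atom containing one of them has the form $w\simeq r$, with $w$ in $\bar w$ and not in $r$.
\item For $t\notin\M$, a positive formula, provided all variables range over $\M$.
\end{enumerate}
\end{lemma}

We therefore assume that $\rho$ is flat. Choose $d\ge1$ and an automaton such that all $p$ in $\rho$ have length at most $d$, all sorts in $\rho$ are unions of states, and the state of a term determines its root symbol. We call such a choice \emph{adequate} for $\rho$.

\begin{definition}[View]
For a ground term $t$, the function $\view(t)$ maps each position $p$ of $t$ with $|p|\le d$ to the state of $t|_p$. The set $\eqs(t)$ consists of the pairs $(p,q)$ of distinct such positions with $t|_p\simeq t|_q$.
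\end{definition}

The view of $f(t_1,\dots,t_k)$ is determined by $f$ and the views of the $t_i$. The view of $t$ decides the sort atoms of $\rho(t)$. It also decides $t.p\simeq t.q$ if $p$ or $q$ is not a position of $t$. Since $\rho$ is positive,
\begin{equation}\label{eq:mono}
\view(t')=\view(t)\ \wedge\ \eqs(t')\subseteq\eqs(t)\ \wedge\ \rho(t')\quad\Longrightarrow\quad\rho(t).
\end{equation}

\begin{lemma}[Pumping]\label{lem:pump}
For every adequate choice one can compute $H\ge1$ with the following property. Every $t\in\M$ of height $H$ can effectively be written as $D[C[s]]$, where the holes of $C$ and $D$ have depth at least $d$, such that for all $n>H$ the term $D[C^n[s]]$ is in $\M$ and has the same view as $t$.
\end{lemma}

\begin{definition}[Thin and Wide Terms]
Let $H\ge1$. A ground term is \emph{small} if its height is less than $H$. A \emph{core} of $t$ is a position at which the subterm has height exactly $H$. A term is \emph{$H$-thin} if it has at most one core, and \emph{wide} otherwise.
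\end{definition}

Distinct cores are parallel, and every term that is not small has a core. The next lemma is the central step. It shows that the search for a witness of prescribed weight can be confined to a regular set, although $\M$ need not be regular.

\begin{lemma}[Wide Witnesses]\label{lem:wide}
Let $\psi$ be a conjunction of literals $w.p\in S$, $w.p\not\simeq w.q$ and $w.p\not\simeq u$, where each $u$ is a selector term of a variable other than $w$. One can compute a number $H$, a sort $\Theta\subseteq\M$ of $H$-thin terms, and a formula $\chi$ such that
\[
\exists w\in\M\,(\wt(w)=n\wedge\psi)\iff\chi\ \vee\ \exists w\in\Theta\,(\wt(w)=n\wedge\psi).
\]
The formula $\chi$ is built by $\wedge$ and $\vee$ from Presburger atoms in the number variable $n$ and from sort atoms on the terms $u$.
\end{lemma}

\begin{lemma}[Thin Witnesses]\label{lem:thin}
Given $H$, a sort $\Theta\subseteq\M$ of $H$-thin terms and a basic formula $\varphi$, one can compute a basic formula equivalent to $\exists w\in\Theta\,\varphi$.
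\end{lemma}

\begin{lemma}[Quantifier Elimination]\label{lem:qe}
Let term variables range over a weighted domain. For every formula built from basic formulas by connectives and quantifiers, one can compute an equivalent basic formula.
\end{lemma}

\section{Towards Full Encompassment}\label{sec:blocks}

A domain imposes only sort conditions and disequations on its terms, whereas $t\enc l$ imposes equations at an unknown depth. We remove these equations by storing repeated subterms only once.

Fix a finite set $L$ of patterns, a number $d$ greater than their heights, and an automaton such that their sorts are unions of states. A \emph{colour} is a pair of a state and a subset of $L$. In this section every variable outside a pattern carries a colour.

\begin{definition}[Critical Term]
The colour $(q,K(t))$ of $t=f(t_1,\dots,t_k)$ is defined recursively. The automaton computes $q$ from the states of the $t_i$. The set $K(t)$ consists of $K(t_1)\cup\dots\cup K(t_k)$ and all $l\in L$ that $t$ matches. Here $t$ matches $l$ if $t\simeq l\tau$, where the state of each $x\tau$ is contained in the sort of $x$. The term $t$ is \emph{critical} if $K(t)\ne K(t_1)\cup\dots\cup K(t_k)$. Variables are not critical.

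For critical $t$, let $\Top(t)$ be the least set of subterms of $t$ that contains $t$, is closed under $\simeq$ among subterms of $t$, and contains with each critical member $s$ all subterms of $s$ at depth less than $d$.
\end{definition}

Equivalent terms have the same colour. For ground $t$ we have $K(t)=\{l\in L\mid t\enc l\}$. A branch contains at most $|L|$ critical terms, so every member of $\Top(t)$ is equivalent to a subterm at depth less than $d|L|$. This gives a computable bound, independent of $t$, on the number of classes in $\Top(t)$.

\begin{definition}[Block]
A \emph{block} is either a non-critical term $f(z_1,\dots,z_k)$ with distinct variables, or a critical term $B$ for which $\Top(B)$ is exactly the set of non-variable subterms of $B$. A substitution $\sigma$ is \emph{faithful} for a block $B$ if
\begin{enumerate}
\item $s\sigma$ has the colour of $s$ for all subterms $s$ of $B$, and
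\item if $B$ is critical, then $s\not\simeq s'$ implies $s\sigma\not\simeq s'\sigma$ for all subterms $s,s'$ of $B$.
\end{enumerate}
\end{definition}

The subterms along a branch are pairwise inequivalent, so blocks have bounded height. Hence there are finitely many blocks up to colour-preserving renaming, and they can be listed.

\begin{example}
Assume there are no symmetries and $L=\{f(x,x)\}$. If $s$ does not encompass $f(x,x)$, then $f(s,s)$ is critical. For $d=2$ and $s=g(s')$ its block is $f(g(z),g(z))$. This block will become a unary symbol whose argument counts twice towards the weight.
\end{example}

\begin{lemma}[Unique Blocks]\label{lem:blocks}
Let $t$ be a non-variable term. If $t$ is critical, assume that $\Top(t)$ contains no variable. Then one can compute a block $B$ and a faithful $\sigma$ with $t\simeq B\sigma$ that maps the variables of $B$ to proper subterms of $t$. Moreover, if $\sigma,\sigma'$ are faithful for blocks $B,B'$ and $B\sigma\simeq B'\sigma'$, then there is a colour-preserving bijection $\pi$ between their variables with $B\pi\simeq B'$ and $z\sigma\simeq z\pi\sigma'$ for all variables $z$ of $B$.
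\end{lemma}

\begin{lemma}[Coding]\label{lem:code}
One can compute a signature $\Omega'$ with symmetries, a weighted domain $\M$ over $\Omega'$, and a map $\dec:\M\to\T(\Omega)$ with the following properties.
\begin{enumerate}
\item $\dec$ induces a bijection between $\simeq$-classes, and $\wt(u)=\size(\dec(u))$.
\item For $l\in L$, the root symbol of $u$ determines whether $\dec(u)\enc l$.
\item For each positive formula $\theta(x_1,\dots,x_k)$ over $\Omega$, one can compute a positive formula over $\Omega'$ that is equivalent on $\M$ to $\theta(\dec(x_1),\dots,\dec(x_k))$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:qe} and~\ref{lem:code}.

\section{Non-Ground Congruence Closures}\label{sec:cc}

We now describe algebras over $\Omega$ by finitely many non-ground equations between class representatives. The representatives may use a signature of their own.

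\begin{definition}[Closure]
Let $\Sigma$ be a signature with symmetries and $L$ a finite set of $\Sigma$-patterns. Let $\NF$ be the set of ground $\Sigma$-terms that encompass no pattern of $L$. An \emph{entry} is an equation $f(p_1,\dots,p_k)\approx r$ with $f\in\Omega$ and $\Sigma$-terms $p_i,r$. A finite set $\Pi$ of entries is a \emph{closure} if for all $f\in\Omega$ and $t_1,\dots,t_k\in\NF$ there is, up to $\simeq$, exactly one $t\in\NF$ such that
\[ t_1\simeq p_1\sigma,\quad\dots,\quad t_k\simeq p_k\sigma,\quad t\simeq r\sigma \]
for some entry $f(p_1,\dots,p_k)\approx r$ and some ground $\sigma$. Setting $f([t_1],\dots,[t_k])=[t]$ makes $\NF/{\simeq}$ an $\Omega$-algebra $\mathcal{A}_\Pi$.
\end{definition}

The entries with a common right-hand side $r$ play the role of a constrained class of~\cite{LW}. Their constraint is $r\in\NF$, and $\NF$ may now be infinite and non-regular. By the \emph{theory with size} of $\mathcal{A}_\Pi$ we mean its first-order theory, extended by Presburger arithmetic on the sizes of representatives.

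\begin{theorem}[Evaluation in Closures]\label{thm:closure}
Given $\Sigma$, $L$ and $\Pi$, it is decidable whether $\Pi$ is a closure. If it is, then the theory with size of $\mathcal{A}_\Pi$ is decidable, uniformly in these data.
\end{theorem}

Let $R$ be a finite rewrite system over $\Omega$, and let $E$ consist of the rules of $R$ and the symmetry equations. We call $R$ \emph{ground convergent} if it is terminating and confluent on $\simeq$-classes of ground terms. Two ground terms are then equal modulo $E$ iff their normal forms are equivalent.

\begin{definition}[Finite Variants]
$R$ has \emph{finite variants} if for each $f\in\Omega$ there are finitely many consequences $f(p_1,\dots,p_k)\approx r$ of $E$ with the following property. For all irreducible ground $t_1,\dots,t_k$ there are one of these equations and a ground $\sigma$ such that $t_i\simeq p_i\sigma$ for all $i$ and $r\sigma$ is irreducible.
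\end{definition}

This is the finite variant property of~\cite{CLD,ESM}, in the form that records substitutions. We require it only for ground instances of the terms $f(x_1,\dots,x_k)$.

\begin{example}
Suppose each right-hand side of $R$ is a proper subterm of its left-hand side or an irreducible ground term. Then $R$ has finite variants: take $f(\bar x)\approx f(\bar x)$ and all $l'\approx r$ with $l\to r$ in $R$ and $l'\simeq l$. This covers the example of the introduction, and rules such as $\mathit{decrypt}(\mathit{encrypt}(x,y),y)\to x$.
\end{example}

\begin{theorem}[Initial Algebras]\label{thm:fvp}
Let $R$ be finite and ground convergent modulo symmetries, with finite variants. Then one can compute from $R$ a closure $\Pi$ whose representatives are the irreducible ground terms and for which $\mathcal{A}_\Pi\cong\T(\Omega)/E$. Hence the theory with size of $\T(\Omega)/E$ is decidable.
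\end{theorem}

For such systems we can thus decide whether all ground instances of an equation or clause hold, whether the initial algebra is finite, and whether two systems induce the same ground congruence.

Finally we return to bounded congruence closure. For $n\ge1$, let $\T_n$ be the set of ground terms of size at most $n$. Let $\gnd_n(E)$ be the set of ground instances of $E$ with both sides in $\T_n$. For $n=\size(\beta)$, the relation $\gnd_n(E)\models s\approx t$ on $\T_n$ is the one specified for \CCX\ in~\cite{LW}. Let $\mathcal{C}_n$ be the structure whose elements are the classes of this relation. For each $f$ it has the relation consisting of the classes of $(t_1,\dots,t_k,f(t_1,\dots,t_k))$ with $f(t_1,\dots,t_k)\in\T_n$. Sentences about $\mathcal{C}_n$ may use these relations, equality, and Presburger arithmetic on $n$ and on the least size of a term in a class.

\begin{theorem}[All Bounds at Once]\label{thm:bounds}
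Let $R$ be as in Theorem~\ref{thm:fvp}, and assume $\size(r\sigma)\le\size(l\sigma)$ for all ground instances of its rules $l\to r$. For every first-order sentence $\varphi$, the set $\{n\ge1\mid\mathcal{C}_n\models\varphi\}$ is ultimately periodic, and a Presburger formula defining it can be computed.
\end{theorem}

In particular, for non-ground $s$ and $t$ we can compute the bounds $n$ at which all instances of $s\approx t$ within $\T_n$ follow from $\gnd_n(E)$. It suffices to instantiate each variable by a smallest member of its class, and the sizes of $s\sigma$ and $t\sigma$ are linear in the sizes of these members.

\section{Discussion and Conclusion}\label{sec:disc}

We showed that equality, non-linear encompassment, regular sorts and size together have a decidable first-order theory. As a result, arbitrary first-order formulas can be evaluated in closures. For ground convergent systems with finite variants this settles the non-ground equality question of~\cite{LW} without a bound and, if no rule increases size, for all bounds together.

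Some hypothesis on the equations is necessary, since the word problem is undecidable in general. Natural extensions of the logic fail as well. The first-order theory of terms becomes undecidable with the binary subterm relation~\cite{Venkataraman}, and with an associative-commutative symbol next to free symbols~\cite{Treinen}. The full theory is non-elementary already for equality and one free binary symbol~\cite{FR}. We have not implemented the procedure and make no claim about its efficiency.

Two questions remain open. The first is the complexity of the universal fragment, which is all that clause evaluation needs. The second is whether Theorem~\ref{thm:fvp} extends to finite variants under ordered rewriting with arbitrary unorientable equations.

\section*{Appendix}
\subsection*{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
1) Take an automaton for which $S$ is a union of states. Form the disjunction over all assignments of states to the selector terms in $t$ that lead to a state in $S$.

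2) If both sides start with a function symbol, apply~\eqref{eq:sim}. If $u$ is a selector term, replace $u\simeq f(t_1,\dots,t_k)$ by
\[ (u\text{ has root }f)\ \wedge\ \bigvee_{\pi\in G_f}\ \bigwedge_i u.i\simeq t_{\pi(i)}. \]
Each new equation has fewer function symbols, so the process terminates.

3) Apply the same two steps, but stop as soon as one side is a variable $w$ from $\bar w$. No selector is then applied to $\bar w$. The atom $w\simeq r$ is true if $r$ is $w$, and false if $r$ properly contains $w$.

4) All selector terms denote members of $\M$. So $t\notin\M$ iff $\rho(t')$ holds for some subexpression $t'$ of $t$ that starts with a function symbol.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pump}]
Let $t=t_H,\dots,t_0$ be the subterms along a longest branch, so that $t_i$ has height $i$. For $i<j$, let $C_{ij}$ be the context along this branch with $t_j=C_{ij}[t_i]$. Its subterms that do not contain the hole have height less than $j$.

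Consider the multiples of $2d$ that are at most $H-d$. If $H$ is large, there is a large set $I$ of them on which $\view(t_i)$ and $\eqs(t_i)$ are constant. Call a pair $i<j$ from $I$ \emph{bad} if there are positions $p,q$ with $|p|\le d$ and $|q|\le2d$ such that
\[ t_j|_p\simeq t_{i+d}|_q\qquad\text{and}\qquad t_j|_p\not\simeq t_i|_p. \]
Label a bad pair by one such $(p,q)$. The number of labels does not depend on $H$. If all pairs are bad and $I$ is large enough, Ramsey's theorem gives $i<j<k$ whose three pairs have the same label $(p,q)$. The pairs $(i,j)$ and $(i,k)$ give $t_j|_p\simeq t_{i+d}|_q\simeq t_k|_p$, which contradicts the label of $(j,k)$. So for a computable $H$ some pair $i<j$ from $I$ is not bad. Put $s=t_i$, $C=C_{ij}$, $D=C_{jH}$ and $s_m=C^m[s]$.

Since $\view(C[s])=\view(s)$, all $s_m$ have the view of $s$. We claim that for all $m\ge1$:
\begin{enumerate}
\item[(A)] $\eqs(s_m)\subseteq\eqs(s)$.
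\item[(B)] If $|p|\le d$, $|q|\le2d$ and $s_m|_p\simeq t_{i+d}|_q$, then $s_m|_p\simeq s|_p$.
\end{enumerate}
For $m=1$ this is the choice of $i$ and $j$. Let $m\ge2$ and $|p|\le d$. If $p$ is parallel to the hole of $C$, then $s_m|_p=s_1|_p$, and this term has height less than $j$. Otherwise $p$ is a prefix of the hole and $s_m|_p$ has height at least $j$. In that case $p$ occurs in no pair of $\eqs(s_m)$, and the premise of (B) fails because $i+d<j$. So both claims follow from the case $m=1$.

Let $n>H$. A subterm $v$ of $D[s_n]$ that is not a subterm of $t$ has one of the two forms below. In both, $\view(v)=\view(t_k)$. By~\eqref{eq:mono} it suffices to show $\eqs(v)\subseteq\eqs(t_k)$. So let $(p,q)\in\eqs(v)$, and note that $p$ and $q$ are parallel.

\emph{Case $v=C_{ik}[s_m]$ with $i<k\le j$ and $m\ge1$.} Let $h$ be the position of the hole of $C_{ik}$. Neither $p$ nor $q$ is a prefix of $h$, since the subterm there would have height at least $j$ and the other one height less than $j$. If both are parallel to $h$, the two subterms are the same as in $t_k$. If both lie below $h$, use (A). In the remaining case we may assume that $p=hp'$ and that $q$ is parallel to $h$. Then $k-i\le d$, so $v|_q=t_k|_q$ is a subterm of $t_{i+d}$ at depth at most $2d$. By (B), $t_k|_p=s|_{p'}\simeq s_m|_{p'}\simeq t_k|_q$.

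\emph{Case $v=C_{jk}[s_n]$ with $j<k\le H$.} A position of depth at most $d$ is either a prefix of the hole of $C_{ik}$ or parallel to it. In the first case the subterm contains $s_{n-1}$ and has height at least $H$. In the second it is the same as in $t_k$ and has height less than $H$. Hence $p$ and $q$ are both of the second kind, and $(p,q)\in\eqs(t_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
We may assume that $\psi$ has no literal $w.p\not\simeq w.p$. Choose $d$ and an automaton that are adequate for both $\rho$ and $\psi$, and take $H$ from Lemma~\ref{lem:pump}.

\emph{1) A regular approximation.} Obtain $\rho_0$ from $\rho$ by replacing each atom $x.p\simeq x.q$ with $p\ne q$ by the finite disjunction of $x.p\in[r]\wedge x.q\in[r]$ over all small $r$. Let $\M_0$ be the set of terms in which no subterm satisfies $\rho_0$ and all multiplicities are at most $\mu$. This set is effectively regular, and $\M\subseteq\M_0$. In a thin term, equivalent subterms at distinct positions are small, because otherwise there would be two cores. So $\M$ and $\M_0$ have the same thin terms. These form the sort $\Theta$.

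Let $W$ bound the weight of all terms of height at most $H$, and put $P=(\mu W)!$. The \emph{profile} of a wide term $t\in\M_0$ consists of its view, the residue of $\wt(t)$ modulo $P$, and, for each $w.p$ in $\psi$, either the value $t.p$ if it is small or the information that it is not small. There are finitely many profiles, and the terms with a given profile form an effectively regular set. So we can compute a representative $t$ of each profile that occurs.

For a representative $t$, obtain $\psi_t$ from $\psi$ as follows. Delete each disequation that contains a $w.p$ for which $t.p$ is not small, and then substitute $t$ for $w$. The result is a conjunction of truth values and sort atoms $u\notin[r]$. If a wide $w\in\M$ satisfies $\psi$ and has the profile of $t$, then $\psi_t$ holds and $\wt(w)\equiv\wt(t)\pmod P$. Steps 2 to 4 prove the following converse.

\smallskip\noindent\emph{Claim.} One can compute $n_t$ such that, whenever $n\ge n_t$, $n\equiv\wt(t)\pmod P$ and the values of the terms $u$ satisfy $\psi_t$, some $w\in\M$ of weight $n$ satisfies $\psi$.
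\smallskip

\emph{2) A family of candidates.} Let $o_1,\dots,o_k$ be the cores of $t$, where $k\ge2$. Each $t|_{o_i}$ is thin and hence lies in $\M$. Write it as $D_i[C_i[s_i]]$ by Lemma~\ref{lem:pump}, and let $h_i$ be the position in $t$ of the hole of $D_i$. The hole of $C_i$ has multiplicity $1$ in $C_i$, since multiplicities in $\M$ are bounded. Thus every additional copy of $C_i$ increases the weight of $t$ by the same number $\delta_i$. We have $1\le\delta_i\le\mu W$, so $\delta_i$ divides $P$.

For $e\in\Nat^k$, obtain $t(e)$ from $t$ by replacing each $C_i$ by its power with exponent $1+(H+e_i)P/\delta_i$. Then $t(e)$ has weight $n$ iff
\begin{equation}\label{eq:sum}
e_1+\dots+e_k=m,\qquad\text{where }m=(n-\wt(t))/P-kH.
\end{equation}

Call a position of $t$ \emph{moving} if it is a prefix of some $h_i$, and \emph{fixed} if it is parallel to all $h_i$. The subterm at a fixed position is the same in $t$ and $t(e)$. It is small, since it contains no core. For moving $p$, put $I(p)=\{i\mid p\text{ is a prefix of }h_i\}$. Then
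\[ \wt(t(e)|_p)=\wt(t|_p)+\sum_{i\in I(p)}\lambda_{p,i}(H+e_i) \]
with positive integers $\lambda_{p,i}$. Parallel positions have disjoint sets $I(p)$.

\emph{3) Choosing a candidate.} Assume $m>\wt(t)$. We want a solution $e$ of~\eqref{eq:sum} such that, for every moving $p$,
\begin{enumerate}
\item[(a)] $\wt(t(e)|_p)\ne\wt(t(e)|_q)$ for every moving or fixed $q$ parallel to $p$, and
\item[(b)] $t(e)|_p\not\simeq u$ for each of the terms $u$ in $\psi$.
\end{enumerate}
A failure of (a) is a linear equation in $e$. Its coefficients are positive on $I(p)$ and non-positive elsewhere. It can hold on the whole hyperplane~\eqref{eq:sum} only if all coefficients are equal. Then $I(p)=\{1,\dots,k\}$ and $q$ is fixed. But in that case $\wt(t(e)|_p)\ge m>\wt(t|_q)$ for all solutions $e\in\Nat^k$ of~\eqref{eq:sum}. So the equation does not hold on the whole hyperplane.

For (b), fix $i\in I(p)$. If $t(e)|_p\simeq u$, then $t(e)|_{h_i}$ is equivalent to a subterm of $u$ at depth $|h_i|-|p|$. The number of such subterms is bounded in terms of $t$ and the signature. The weight of $t(e)|_{h_i}$ is a strictly increasing function of $e_i$ alone. So (b) holds once we exclude a bounded number of equations $e_i=c$. As $k\ge2$, none of them holds on the whole hyperplane.

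Altogether we must avoid at most $N$ linear equations. The number $N$ is computable and depends neither on $n$ nor on the values of the terms $u$. Eliminate $e_k$ by~\eqref{eq:sum} and multiply the resulting affine functions. The product is a non-zero polynomial of degree at most $N$, so it is non-zero at some point of $\{0,\dots,N\}^{k-1}$. If $m\ge(k-1)N$, then $e_k\ge0$ at this point. Choose $n_t$ so that $n\ge n_t$ implies both lower bounds on $m$, and put $w=t(e)$.

\emph{4) The candidate is a witness.} The subterms $w|_{o_i}$ lie in $\M$ by Lemma~\ref{lem:pump}. A subterm at a position parallel to all $o_i$ is a small member of $\M_0$, so it lies in $\M$. It remains to consider a proper prefix $o$ of a core. By Lemma~\ref{lem:pump}, $\view(w|_o)=\view(t|_o)$. Each position $op$ with $|p|\le d$ is moving or fixed, because the holes of the $D_i$ have depth at least $d$. By (a), every pair in $\eqs(w|_o)$ comes from two fixed positions. It is therefore an equivalence between small subterms of $t|_o$. Hence $\rho(w|_o)$ would imply $\rho_0(t|_o)$, which contradicts $t\in\M_0$. So $w\in\M$.

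The root is such a position $o$. The sort literals of $\psi$ hold because they hold in $\psi_t$ and $\view(w)=\view(t)$. Consider a disequation that contains $w.p$ with $p$ moving. It holds by (a), by (b), because its two positions are distinct and comparable, or because its other side has the default value $a$. Every other disequation involves only fixed or absent positions of $w$, and is part of $\psi_t$. This proves the claim.

\emph{5) The formula.} Let $n^*$ bound all $n_t$. With $t$ ranging over the representatives, put
\[
\chi=\bigvee_{\substack{r\in\M\\ \wt(r)<n^*}}\bigl(n=\wt(r)\wedge\psi\{w\mapsto r\}\bigr)\ \vee\ \bigvee_t\bigl(n\ge n^*\wedge n\equiv\wt(t)\ (\mathrm{mod}\ P)\wedge\psi_t\bigr).
\]
Each $\psi\{w\mapsto r\}$ is again a conjunction of truth values and sort atoms, so $\chi$ has the required form. By the claim, $\chi$ implies that a witness exists. Conversely, every wide witness makes $\chi$ true, and every other witness lies in $\Theta$.
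\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
A thin term of height greater than $H$ has exactly one argument that is not small. So every thin term is uniquely of the form $c_1[\cdots c_m[s]\cdots]$, where each $c_i$ is a context $f(r_1,\dots,\Box,\dots,r_k)$ with small $r_j$, and $s$ has height at most $H$, with equality if $m>0$. By~\eqref{eq:sim}, two thin terms are equivalent iff they have the same $m$ and their corresponding factors are equivalent. Thus classes of thin terms are words $[c_1]\cdots[c_m][s]$ over a finite alphabet, and a sort of thin terms is a regular set of such words.

\emph{Counting.} Let $\Theta'\subseteq\M$ be a sort of thin terms and let $j\ge0$. We show that the set of $n$ for which $\Theta'$ has more than $j$ classes of weight $n$ is effectively ultimately periodic. Each letter contributes to the total weight its own weight, with the hole counting zero, times the multiplicity of its position. This multiplicity is at most $\mu$, so a finite transducer can compute it while reading the word. Pad each letter with blanks to the length of its contribution. We obtain a regular language whose words of length $n$ correspond bijectively to the classes of weight $n$. A finite automaton can read $j+1$ words of equal length in parallel and check that they are distinct members of this language. The lengths it accepts form the required set.

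\emph{Elimination.} Let $e$ bound the length of $p$ in all $w.p$ in $\varphi$. Only finitely many members of $\Theta$ have $m<e$, and we substitute these for $w$. Every other member has the form $C[w']$, where $C$ is one of finitely many compositions of $e$ contexts as above. For each $C$, substitute $C[w']$ for $w$ and let $w'$ range over $\{t\mid C[t]\in\Theta\}$. This is a sort of thin terms contained in $\M$. Now $w'$ is bare.

Apply parts 1 and 3 of Lemma~\ref{lem:dec}, and expand the weights of expressions linearly. Then $w'$ occurs only in atoms $w'\in S$, in atoms $w'\simeq r$ with $w'$ not in $r$, and as $\wt(w')$. All of these are invariant under $\simeq$. Pass to disjunctive normal form. If a disjunct contains a positive literal $w'\simeq r$, substitute $r$ for $w'$, also in the condition on its range. Otherwise introduce a number variable $n$ for $\wt(w')$ and intersect the sorts. It remains to treat
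\[ \exists w'\in\Theta'\,(\wt(w')=n\wedge w'\not\simeq r_1\wedge\dots\wedge w'\not\simeq r_k). \]
This holds iff there is $j\le k$ such that $\Theta'$ has more than $j$ classes of weight $n$, while those $r_i$ that lie in $\Theta'$ and have weight $n$ represent at most $j$ classes. Both conditions are basic formulas. Finally, eliminate $n$ in Presburger arithmetic, treating the values $\wt(\cdot)$ as parameters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qe}]
Number quantifiers are eliminated in Presburger arithmetic. So it suffices to treat $\exists y\in\M\,\varphi$ for basic $\varphi$. After each step we pass to disjunctive normal form, treat the disjuncts separately, and move out the literals without bound term variables.

1) Let $e$ bound the length of $p$ in all $y.p$. Every ground term is an instance of one of finitely many linear terms $q(\bar w)$ that have function symbols at all positions of depth less than $e$ and variables at depth $e$. Our formula is the disjunction over these $q$ of
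\[ \exists\bar w\in\M\,(q\in\M\wedge\varphi\{y\mapsto q\}). \]
The variables $\bar w$ are bare, so all atoms are invariant under replacing their values by equivalent terms.

2) Apply Lemma~\ref{lem:dec}(3) to the positive equations. If a literal $w\simeq r$ results, substitute $r$ for $w$, add $r\in\M$ and drop the quantifier on $w$. The other bound variables remain bare. Repeat this step. Each round removes a variable, so eventually no positive equation contains a bound variable.

3) Expand weights linearly and introduce an existentially quantified number variable $n_w$ for each $\wt(w)$. The Presburger literals then move out. By Lemma~\ref{lem:dec} and closure of sorts under complement, the disequations, the sort literals and the atoms $t\in\M$ become combinations by $\wedge$ and $\vee$ of literals $u\in S$ and $u\not\simeq v$ on selector terms. So it remains to treat
\[ \exists\bar w\in\M\,\Bigl(\bigwedge_w\wt(w)=n_w\wedge\psi\Bigr), \]
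where $\psi$ is a conjunction of such literals.

4) Consider formulas of this shape in which each bound variable ranges either over $\M$ or over a sort of thin terms in $\M$, each with its own $H$. Take a variable $w$ of the first kind, move its quantifier innermost, and apply Lemma~\ref{lem:wide} to the literals containing $w$. In one alternative $w$ disappears, and we add only sort atoms on selector terms and Presburger atoms in $n_w$. In the other, $w$ becomes a variable of the second kind. In both, the shape is preserved and fewer variables range over $\M$.

When no such variable is left, Lemma~\ref{lem:thin} removes the remaining term quantifiers from the inside out. Finally eliminate the $n_w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
If a substitution preserves the colours of variables, then it preserves all states, and a pattern matched by a term is also matched by its instance.

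\emph{Existence.} Let $t=f(t_1,\dots,t_k)$ be non-critical. Take $B=f(z_1,\dots,z_k)$ with $z_i\sigma=t_i$, where $z_i$ has the colour of $t_i$. A pattern matched by $B$ is matched by $t$ and so belongs to some $K(t_i)$. Hence $B$ is non-critical and has the colour of $t$.

Now let $t$ be critical. For each class $[s]$ take a fresh variable $z_{[s]}$ with the colour of $s$. Define
\[
\alpha_t(s)=\begin{cases}
f(\alpha_t(s_1),\dots,\alpha_t(s_k))&\text{if $s=f(s_1,\dots,s_k)\simeq s'$ for some $s'\in\Top(t)$,}\\
z_{[s]}&\text{otherwise.}
\end{cases}
\]
Let $\sigma$ map $z_{[s]}$ to a member of $[s]$, chosen as a subterm of $t$ if possible. Then $\alpha_t(s)\sigma\simeq s$, and $\alpha_t(s)\simeq\alpha_t(s')$ iff $s\simeq s'$.

We show by induction that $\alpha_t(s)$ has the colour of $s$. Only the first case of the definition needs an argument. The states agree, and every pattern matched by $\alpha_t(s)$ is matched by $s$. This suffices if $s$ is non-critical. If $s$ is critical and $s\simeq l\tau$, then all non-variable positions of $l$ have depth less than $d$. The subterms of $l\tau$ at these positions are therefore equivalent to members of $\Top(t)$. So $\alpha_t(s)\simeq l\tau'$ with $x\tau'=\alpha_t(x\tau)$, and $\alpha_t(s)$ matches every pattern that $s$ matches.

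Put $B=\alpha_t(t)$. On $\Top(t)$, the map $\alpha_t$ preserves criticality and non-criticality. For a critical member $s$, it maps the subterms of $s$ at depth less than $d$ onto those of $\alpha_t(s)$. So up to $\simeq$ the set $\Top(B)$ is the image of $\Top(t)$. This image contains all non-variable subterms of $B$ and no variable. Thus $B$ is a block and $\sigma$ is faithful for it.

\emph{Uniqueness.} A faithful substitution preserves the colours of all subterms. So a non-variable subterm of the block is critical iff its instance is. In particular, $B$ and $B'$ are both critical or both non-critical. In the second case the assertion follows from~\eqref{eq:sim}.

In the first case put $t=B\sigma$ and $t'=B'\sigma'$. Since $\Top(B)$ contains no variable, induction along its definition shows that, up to $\simeq$, the set $\Top(t)$ consists of the terms $s\sigma$ with $s\in\Top(B)$. By the second condition of faithfulness, no $z\sigma$ is equivalent to one of these, and distinct variables have inequivalent values. Hence $\alpha_t(t)=B\nu$ for the injective, colour-preserving renaming $z\nu=z_{[z\sigma]}$. Likewise $\alpha_{t'}(t')=B'\nu'$. As $t\simeq t'$, we have $\alpha_t=\alpha_{t'}$ and $B\nu\simeq B'\nu'$. Let $\pi$ be $\nu$ followed by the inverse of $\nu'$.
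\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose one block from each class under $\simeq$ and colour-preserving renaming. For a chosen block $B$ with variables $z_1,\dots,z_k$, the signature $\Omega'$ has a $k$-ary symbol $c_B$. Its symmetries are the colour-preserving permutations $\pi$ of these variables with $B\pi\simeq B$. The distinguished constant is $c_a$. Let $b_{c_B}$ be the number of non-variable positions of $B$, and let $m_{c_B,i}$ be the number of occurrences of $z_i$ in $B$. Define
\[ \dec(c_B(u_1,\dots,u_k))=B\sigma,\qquad\text{where }z_i\sigma=\dec(u_i). \]
Let $\M$ be the set of ground $\Omega'$-terms in which this substitution $\sigma$ is faithful for $B$ at every subterm. We first prove the three properties and then show that $\M$ is a weighted domain.

1) Clearly $\wt(u)=\size(\dec(u))$. By the choice of symmetries, $\dec$ preserves $\simeq$ and $\M$ is closed under $\simeq$. By induction on size, the existence part of Lemma~\ref{lem:blocks} shows that $\dec(\M)$ meets every class. The uniqueness part shows that $\dec(u)\simeq\dec(u')$ implies $u\simeq u'$ for $u,u'\in\M$.

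2) If $u\in\M$ has root $c_B$, then $\dec(u)$ has the colour of $B$.

3) For each subterm $s$ of a chosen block $B$, define an $\Omega'$-term $s^*$ over the variables of $B$. For a variable, $z^*=z$. If $s$ is critical, then $\Top(s)\subseteq\Top(B)$ contains no variable. So Lemma~\ref{lem:blocks} applies to every non-variable $s$. It gives $s\simeq B'\tau$ for a chosen block $B'$ with variables $z'_1,\dots,z'_j$ and a faithful $\tau$ whose values are proper subterms of $s$. Put
\[ s^*=c_{B'}((z'_1\tau)^*,\dots,(z'_j\tau)^*). \]
If $\sigma$ is faithful for $B$, then $\tau\sigma$ is faithful for $B'$. Indeed, the $\tau$-instances of subterms of $B'$ are equivalent to subterms of $B$, and $B$ is critical if $B'$ is. By induction on $s$, whenever $c_B(\bar u)\in\M$ has the substitution $\sigma$, we get
\[ s^*(\bar u)\in\M\qquad\text{and}\qquad\dec(s^*(\bar u))\simeq s\sigma. \]

Now fix $p$ and let $x$ range over $\M$. The symbols of $x$ at depth at most $|p|$ determine whether $p$ is a position of $\dec(x)$. If it is, they also determine a position $q$ of $x$, its symbol $c_B$, and a subterm $s$ of $B$ such that $\dec(x)|_p=s\sigma$, where $z_i\sigma=\dec(x.qi)$. In that case let $r$ be the expression $s^*(x.q1,\dots,x.qk)$, and otherwise let $r$ be $c_a$. We thus have a finite case distinction by sort atoms. In each case, $r$ has its value in $\M$ and $\dec(r)\simeq\dec(x).p$.

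By Lemma~\ref{lem:dec} we may assume that $\theta$ is flat. Under the case distinction, $\dec(x).p\in S$ becomes $r\in\dec^{-1}(S)$, with the inverse image taken in $\T(\Omega')$. This is a sort, since an automaton for $S$ can be run on blocks. By part 1, $\dec(x).p\simeq\dec(y).p'$ becomes $r\simeq r'$. The resulting formula is positive.

\emph{$\M$ is a weighted domain.} First, ``$x$ matches $l$'' is a positive formula. It says that, for one of the finitely many $l'\simeq l$, the term $x$ has the symbols of $l'$ at its non-variable positions, subterms of the required sorts at its variable positions, and equivalent subterms at any two positions of the same variable.

Let $u_1,\dots,u_k\in\M$ and $z_i\sigma=\dec(u_i)$. Since matches pass to instances, induction over the subterms of $B$ shows that $\sigma$ fails to be faithful for $B$ iff one of the following holds:
\begin{itemize}
\item some $z_i\sigma$ does not have the colour of $z_i$;
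\item for some non-variable subterm $s$ of $B$, the term $s\sigma$ matches a pattern in $L\setminus K(s)$;
\item $B$ is critical, and $s\sigma\simeq s'\sigma$ for two inequivalent subterms $s,s'$ of $B$.
\end{itemize}
The first is a condition on the root symbols of the $u_i$. The other two are positive formulas in the $\dec(u_i)$, and hence in the $u_i$ by part 3. So there is a positive formula $\rho(x)$ that holds for a term with all arguments in $\M$ iff the term itself is not in $\M$. By induction, $\M$ is the set of terms with no subterm satisfying $\rho$.

Finally, $c_a\in\M$, and $m_{c_B,i}>1$ only if $B$ is critical. Along a branch of a term in $\M$, the sets $K(B)$ never grow, and they shrink strictly below each critical block. So a branch has at most $|L|$ critical blocks. We can take $\mu=m^{|L|}$, where $m\ge1$ bounds all $m_{c_B,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
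Replace each atom $t\enc l$ by $\exists x\,(x\simeq t\wedge x\enc l)$, and expand each $\size(t)$ linearly in the sizes of its variables. Apply Lemma~\ref{lem:code} to the set of patterns in the formula. All atoms are invariant under $\simeq$, and $\dec(\M)$ meets every class. So we may replace each term variable $x$ by $\dec(x)$, with $x$ now ranging over $\M$. By Lemma~\ref{lem:code}, every atom becomes a basic formula. Lemma~\ref{lem:qe} then yields a basic formula without term variables. Evaluating its ground expressions leaves a Presburger formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The condition $x\in\NF$ is the constraint formula $\bigwedge_{l\in L}\neg(x\enc l)$. For $f\in\Omega$, let $F_f(\bar x,y)$ be the disjunction, over the entries $f(p_1,\dots,p_k)\approx r$ with variables $\bar z$, of
\[ \exists\bar z\,(x_1\simeq p_1\wedge\dots\wedge x_k\simeq p_k\wedge y\simeq r). \]
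Then $\Pi$ is a closure iff each $F_f$ defines a total function on $\NF/{\simeq}$. This is a closed constraint formula. To evaluate a sentence in $\mathcal{A}_\Pi$, unnest its terms, replace $f(\bar x)\approx y$ by $F_f(\bar x,y)$ and $x\approx y$ by $x\simeq y$, and restrict the term quantifiers to $\NF$. In both cases Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fvp}]
Take $\Sigma=\Omega$, and let $L$ be the set of left-hand sides of $R$. Then $\NF$ is the set of irreducible ground terms. Suppose all entries of $\Pi$ are consequences of $E$. If $F_f(\bar t,t)$ holds for members of $\NF$, then $E\models f(\bar t)\approx t$, so $t$ is the normal form of $f(\bar t)$ up to $\simeq$. Hence such a $\Pi$ is a closure as soon as all $F_f$ are total on $\NF$, and then $\mathcal{A}_\Pi\cong\T(\Omega)/E$. Since $R$ has finite variants, some finite set of consequences makes all $F_f$ total. The consequences of $E$ are recursively enumerable, so we find such a set by testing candidates with Theorem~\ref{thm:closure}.
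\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $s,t\in\T_n$. If $\gnd_n(E)\models s\approx t$, then $s$ and $t$ have equivalent normal forms. Conversely, neither rewrite steps nor symmetry steps increase size, and $\T_n$ is closed under subterms. So the derivations from $s$ and $t$ to a common normal form use only equations from $\gnd_n(E)$.

The elements of $\mathcal{C}_n$ thus correspond to the $\simeq$-classes of irreducible terms of size at most $n$. Each normal form is a smallest member of its class. It follows that normal forms $t_1,\dots,t_k,t$ stand in the relation for $f$ iff
\[ 1+\size(t_1)+\dots+\size(t_k)\le n\ \wedge\ F_f(t_1,\dots,t_k,t), \]
where $F_f$ comes from the closure of Theorem~\ref{thm:fvp}. So $\mathcal{C}_n\models\varphi$ is expressed by a constraint formula whose only free variable is $n$. Theorem~\ref{thm:main} turns it into a Presburger formula.
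\end{proof}

\end{document}
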